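\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Expected Suprema of Monotone Functions Determine a Conservative Hunt Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a Markov process can be seen through its single boundary stopping problems. We prove that a conservative Hunt process on the line, with arbitrary jumps in both directions, is determined by the two marginal laws of its running maximum and running minimum at one independent exponential time, provided that these laws are known for every initial state. In $\R^d$ the same is true of the expected suprema of coordinatewise monotone functions. When the limit is a Feller process, locally uniform convergence of these expected suprema is equivalent to weak convergence of the processes. Uniqueness fails without quasi-left-continuity, and for $d\geq2$ it fails if only the laws of the suprema of linear functions are known. The results are applied to two boundary rules, perpetual options and reversible processes.
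\end{abstract}

\section{Introduction}

For two classical families of Markov processes, the running maximum $M_T$ and the running minimum $I_T$ at an independent exponential time $T$ of rate $r$ are known to encode the dynamics. For a linear diffusion their laws are given by the fundamental solutions $\psi$ and $\varphi$, from which scale and speed can be recovered. For a L\'evy process they are the Wiener--Hopf factors. The first argument needs continuous paths and the second needs spatial homogeneity. We show that the conclusion needs neither. More formally, we prove that a conservative Hunt process in $\R^d$ is determined by the functions
\begin{align}\label{W}
W_f(x)=\E_x\Big[\sup_{0\leq t\leq T}f(X_t)\Big],
\end{align}
where $r>0$ is fixed and $f$ runs through the bounded, continuous and coordinatewise monotone functions. On the line this says that \emph{the marginal laws of $M_T$ and $I_T$, as functions of the initial state, determine the process.}

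Expected suprema entered optimal stopping through \cite{BaElKa,FoKn,ChSaTa}. Alvarez and Matom\"aki \cite{AlMa} used the marginal law of $M_T$ to find the function $f$ which represents the value of a single boundary problem of a linear diffusion, and they raised the extension to several boundaries. Two boundaries are treated for diffusions in \cite{AlMa15}, through the joint law of the extremes, and for L\'evy processes in \cite{MoSa,MoOl}. For a general process with jumps it is not clear that the marginals even contain the information which such problems require, since they record neither the overshoots nor the order in which two levels are crossed. Our theorem shows that they do.

The closest general results that we know are the theorem of Blumenthal, Getoor and McKean \cite{BlGeMc} and its refinements by Glover \cite{Glover} and Fitzsimmons \cite{Fitz}. By these refinements, the hitting probabilities of \emph{all compact sets} determine a transient Hunt process up to a time change. On the line, and in the discounted setting, we need only the half-lines. Vidmar \cite{Vidmar} identifies several special classes of processes without negative jumps from the full laws of their downward passage times. Diffusions are recovered from perpetual option prices in \cite{AlJo,EkHo}, and a triangular factorization for Markov chains is studied in \cite{Vigon}.

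Our route starts from a property of diffusions used in \cite[Lemma 2.2]{AlMa}: the law of $X_T$ given $M_T$ does not depend on the initial state. As noted in \cite[Remark 2.14]{ChSaTa}, this reflects Millar's path decomposition \cite{Millar}. We prove a version for the supremum of any injective upper semicontinuous function of the state and deduce that threshold probabilities determine overshoot distributions. Alternating between two thresholds, a device familiar from Rogozin \cite{Rogozin}, and letting the thresholds merge then gives the law of $X_T$. The same argument yields a continuity theorem for Feller limits, which plays the role that Stone's criterion \cite{Stone} plays for diffusions. One might expect that in $\R^d$ it suffices, as in the Cram\'er--Wold theorem, to know the laws of the suprema of linear functions. We show that this is false for every $d\geq2$.

Section two fixes the setting and states two auxiliary results. Section three contains the uniqueness and continuity theorems. Section four gives three applications and two counterexamples, and section five concludes. The lemmas are proved in the appendices.

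\section{Problem Formulation}

\subsection{Underlying stochastic dynamics}

Throughout, a \emph{Hunt process} on a Borel set $E\subset\R^d$ is a time homogeneous strong Markov process $X$ with infinite life time and a Borel transition function, whose paths are right-continuous with left limits, and which is quasi-left-continuous. The last condition says that $X_{\tau_n}\to X_\tau$ a.s.\ on $\{\tau<\infty\}$ whenever stopping times $\tau_n$ increase to $\tau$. Equivalently, $X$ does not jump at predictable times. Every conservative Feller process is of this kind. We assume no reference measure, irreducibility or form of the generator.

We declare the points outside $E$ absorbing, so that $X$ is defined on $\R^d$. The filtration is the usual augmented one, $\theta_s$ is the shift, and measurable means universally measurable. We write $\nu(f)=\int f\,d\nu$ and $\p_\nu=\int\p_x\,\nu(dx)$ for a finite measure $\nu$. When $d=1$, we put $M_t=\sup_{s\leq t}X_s$ and $I_t=\inf_{s\leq t}X_s$.

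Fix $r>0$ and an independent exponential time $T$ of rate $r$. Let $(R_q)$ be the resolvent and put
$$Uf(x)=\E_x[f(X_T)]=rR_rf(x).$$
We use two standard facts. First, \emph{$U$ determines the law of $X$}. Indeed, $R_q=\sum_{k\geq0}(r-q)^kR_r^{k+1}$ for $|q-r|<r$, and a Laplace transform is determined by its values on an interval. Second, \emph{$\nu U$ determines the finite measure $\nu$}. Indeed, $\nu R_qf=\nu R_r(f+(r-q)R_qf)$, and $qR_qf\to f$ boundedly as $q\to\infty$ when $f$ is bounded and continuous.

For a closed set $A$, let $\tau_A=\inf\{t\geq0:X_t\in A\}$ and
$$H_Af(x)=\E_x\left[e^{-r\tau_A}f(X_{\tau_A});\tau_A<\infty\right],\qquad p_A(x)=H_A1(x)=\p_x[\tau_A\leq T].$$
The measure $H_A(x,\cdot)$ is carried by $A$, and the strong Markov property gives
\begin{align}\label{sweep}
H_Ap_C=p_C\qquad\text{for closed }C\subset A.
\end{align}
By quasi-left-continuity, $\tau_A$ is a.s.\ the limit of the entrance times of the sets $\{\dist(\cdot,A)<1/n\}$. Hence, almost surely,
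\begin{align}\label{closure}
\tau_A\leq t\iff\text{the closure of }\{X_s:s\leq t\}\text{ meets }A.
\end{align}

\subsection{The Optimal Stopping Problem and Auxiliary Results}

Give $\R^d$ the coordinatewise order. A set is \emph{upper} if its indicator is nondecreasing and \emph{lower} if its indicator is nonincreasing. The entrance times of closed upper and lower sets are our single boundary rules; for $d=1$ they are the usual threshold rules. Let $\mathcal M$ be the class of continuous functions $f:\R^d\to[0,1]$ which are nondecreasing or nonincreasing. Along with the expected supremum \eqref{W}, we consider the value
$$V_f(x)=\sup_\tau\E_x\left[e^{-r\tau}f(X_\tau)\right],$$
where the payoff is zero on $\{\tau=\infty\}$. If $f_j\in\mathcal M$ decrease to the indicator of a closed set $A$, then
\begin{align}\label{approx}
p_A\leq V_{f_j}\leq W_{f_j}\downarrow p_A.
\end{align}
The second inequality holds because $\E_x[e^{-r\tau}f(X_\tau)]=\E_x[f(X_\tau);\tau\leq T]$. The limit follows from \eqref{closure} and the compactness of the closed range. For a nonempty closed upper or lower set $A$ one may take $f_j=(1-j\dist(\cdot,A))^+$.

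Let $h:\R^d\to\R$ be upper semicontinuous. Then $M^h_t=\sup_{s\leq t}h(X_s)$ is finite, adapted and right-continuous. We call a stopping time $\sigma$ a \emph{record time} if $h(X_\sigma)=M^h_\sigma$ a.s.\ on $\{\sigma<\infty\}$. In that case $M^h_{\sigma+t}=M^h_t\circ\theta_\sigma$. The supremum of a path need not be attained, but our first lemma provides enough record times.

\begin{lemma}\label{record}
For every closed $K\subset\R$, the time $\sigma=\inf\{t\geq0:M^h_t\in K\}$ is a record time, and $M^h_\sigma\in K$ on $\{\sigma<\infty\}$. In particular, the events $\{M^h_T\geq y\}$ and $\{\tau_{\{h\geq y\}}\leq T\}$ agree a.s.
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Our second lemma expresses the probability that $A$ has been visited more recently than $B$ in terms of $H_A$ and $H_B$.

\begin{lemma}\label{alternate}
Let $A$ and $B$ be disjoint closed sets. Let $L^{A,B}_t$ be the indicator of the event that, for some $s\leq t$, we have $X_s\in A$ and $X_u\notin B$ for all $u\in[s,t]$. Then
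\begin{gather}
\one_A(X_t)\leq L^{A,B}_t\leq1-\one_B(X_t),\qquad L^{A,B}_t+L^{B,A}_t=\one_{\{\tau_{A\cup B}\leq t\}},\label{sandwich}\\
\E_x\big[L^{A,B}_T\big]=\sum_{k=0}^\infty(H_AH_B)^kH_A(1-p_B)(x).\label{series}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\section{Identification from Expected Suprema}

\subsection{Problem Setting}

Objects belonging to a second Hunt process $X'$ carry a prime, and those belonging to $X^n$ carry the index $n$. The rate $r$ is the same for all processes.

\begin{problem}\label{problem}
(A) If $W_f=W'_f$ for all $f\in\mathcal M$, do $X$ and $X'$ have the same law?\\
(B) If $W^n_f\to W_f$ for all $f\in\mathcal M$, does $X^n$ converge in law to $X$?
\end{problem}

By \eqref{approx}, the data give $p_A$ for closed upper and lower sets. Formula \eqref{series} asks for more, namely the overshoot kernels $H_A$. On the line, \eqref{sweep} says that $\nu=H_{[b,\infty)}(x,\cdot)$ solves
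$$\int_{[b,\infty)}\p_z[M_T\geq y]\,\nu(dz)=\p_x[M_T\geq y],\qquad y\geq b.$$
This equation of the first kind is adjoint to the Volterra equation which \cite{AlMa} solve for the representing function. It will therefore have only one solution if sufficiently many payoffs have a representing function.

\subsection{Characterization of the Representing Function}

We call $h:\R^d\to\R$ a \emph{ranking} if it is upper semicontinuous and injective. Its range and its inverse are then Borel, by the Lusin--Souslin theorem. On the line, $h(x)=x$ and $h(x)=-x$ are rankings.

\begin{theorem}\label{represent}
Let $h$ be a ranking. Let $(\Phi_t)$ be a measurable functional of the path such that $\E_x|\Phi_T|<\infty$ for all $x$ and
\begin{align}\label{forget}
\Phi_{s+t}=\Phi_t\circ\theta_s\quad\text{for all }t\geq0,\text{ whenever }h(X_s)=M^h_s.
\end{align}
For $y=h(z)$, put
$$f_n(y)=\E_z\big[\Phi_T\,\big|\,M^h_T<y+1/n\big].$$
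Let $\hat f(y)=\lim_nf_n(y)$ where this limit exists and is finite, and let $\hat f=0$ elsewhere on $\R$. Then, for every initial state $x$,
$$\E_x\big[\Phi_T\,\big|\,M^h_T\big]=\hat f(M^h_T)\qquad\p_x\text{-a.s.}$$
\end{theorem}

\begin{proof}
The conditioning events have positive probability, because $M^h$ is right-continuous. Fix $x$, let $\mu$ be the law of $M^h_T$ under $\p_x$, and write $\E_x[\Phi_T|M^h_T]=F(M^h_T)$. By Lemma \ref{record}, $M^h$ a.s.\ never enters a given compact set which is disjoint from the range of $h$. Hence $\mu$ is carried by that range.

Let $c\in\R$ and let $K_0$ be a compact subset of $\{\limsup_nf_n>c\}$. We claim that
\begin{align}\label{claim}
\E_x\big[\Phi_T-c;\,M^h_T\in K_0\big]\geq0.
\end{align}
Given $\varepsilon>0$, choose $N$ so that the closed $1/N$-neighbourhood $K_1$ of $K_0$ satisfies $\mu(K_1\setminus K_0)<\varepsilon$. Next choose $N'$ and a compact $K\subset K_0$ such that $\mu(K_0\setminus K)<\varepsilon$ and $\max_{N\leq n\leq N'}f_n>c$ on $K$. For $y\in K$, let $n(y)$ be the least $n\geq N$ with $f_n(y)>c$. Set $\rho_0=0$ and
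\begin{align*}
\sigma_j&=\inf\{t\geq\rho_{j-1}:M^h_t\in K\},\\
\rho_j&=\inf\{t\geq\sigma_j:M^h_t\geq M^h_{\sigma_j}+1/n(M^h_{\sigma_j})\}.
\end{align*}
By Lemma \ref{record}, the strong Markov property and induction, all of these are record times. Each step raises $M^h$ by at least $1/N'$ and $K$ is bounded, so only finitely many $\sigma_j$ are finite. Condition \eqref{forget}, the strong Markov property and the lack of memory of $T$ give
$$\E_x[\Phi_T-c;\,\sigma_j\leq T<\rho_j]=\E_x\left[e^{-r\sigma_j}G(X_{\sigma_j});\sigma_j<\infty\right],$$
where
$$G(z)=\E_z\big[\Phi_T-c;\,M^h_T<h(z)+1/n(h(z))\big]>0\qquad\text{for }h(z)\in K.$$
Thus $\E_x[\Phi_T-c;D]\geq0$ for the disjoint union $D=\bigcup_j\{\sigma_j\leq T<\rho_j\}$. By construction,
$$\{M^h_T\in K\}\subset D\subset\{M^h_T\in K_1\},$$
so $D$ differs from $\{M^h_T\in K_0\}$ by an event of probability at most $2\varepsilon$. Letting $\varepsilon\downarrow0$ proves \eqref{claim}.

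Since \eqref{claim} holds for all rational $c$ and all such $K_0$, we have $F\geq\limsup_nf_n$ $\mu$-a.e. The same argument for $-\Phi$ gives $F\leq\liminf_nf_n$ $\mu$-a.e. Hence $F=\hat f$ $\mu$-a.e.
\end{proof}

The point of Theorem \ref{represent} is that $\hat f$ does not depend on $x$. Take $\Phi_t=\pi(X_t)$ and $g=U\pi$, where $U|\pi|<\infty$. Then
\begin{align}\label{rep}
g(x)=\E_x\big[\hat f(M^h_T)\big]\quad\text{for all }x,\qquad
\hat f(h(z))=\lim_{n\to\infty}\frac{g(z)-H_{A_n}g(z)}{1-p_{A_n}(z)},
\end{align}
where $A_n=\{h\geq h(z)+1/n\}$ and the second formula holds wherever the limit is finite. For a linear diffusion, $h(x)=x$, and differentiable $g$ and $\psi$, the limit is the function $g-\psi g'/\psi'$ of \cite{AlMa}. A discrete time form of the ratio appears in \cite{ChIr}. We do not claim that $\hat f$ is monotone. What we need is the following consequence.

\begin{corollary}\label{inject}
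Let $\nu$ and $\nu'$ be finite measures carried by a closed upper set $A$. If $\nu(p_C)=\nu'(p_C)$ for all closed upper sets $C\subset A$, then $\nu=\nu'$. The same holds for lower sets.
\end{corollary}

\begin{proof}
Enumerate $\{1,\dots,d\}\times\mathbb Q$ as $(i_n,q_n)_{n\geq1}$ and put
$$h(x)=\one_A(x)+\sum_{n\geq1}3^{-n}\one_{\{x_{i_n}\geq q_n\}}.$$
This function is nondecreasing and upper semicontinuous, and $A=\{h\geq1\}$. It is injective, because ternary expansions with the digits $0$ and $1$ are unique. So $h$ is a ranking.

For $y\geq1$, the set $C=\{h\geq y\}$ is a closed upper subset of $A$, and $\p_\nu[M^h_T\geq y]=\nu(p_C)$ by Lemma \ref{record}. For $y<1$, we have $\p_\nu[M^h_T\geq y]=\nu(p_A)$. Hence $M^h_T$ has the same law under $\p_\nu$ and $\p_{\nu'}$. By \eqref{rep}, $\nu U\pi=\nu'U\pi$ for all bounded Borel $\pi$, and therefore $\nu=\nu'$. For lower sets, apply this to $-X$.
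\end{proof}

\subsection{The Uniqueness Theorem}

We can now answer part (A) of Problem \ref{problem}.

\begin{theorem}\label{main}
Let $X$ and $X'$ be Hunt processes on the same Borel set $E\subset\R^d$, and let $r>0$ be fixed. The following are equivalent.
\begin{itemize}
\item[(i)] $W_f=W'_f$ on $E$ for all $f\in\mathcal M$.
\item[(ii)] $V_f=V'_f$ on $E$ for all $f\in\mathcal M$.
\item[(iii)] $p_A=p'_A$ on $E$ for all closed upper sets and all closed lower sets $A$.
\item[(iv)] $X$ and $X'$ have the same law from every initial state.
\end{itemize}
For $d=1$ these conditions hold if and only if, for every $x\in E$, the law of $M_T$ and the law of $I_T$ are each the same under $\p_x$ and $\p'_x$.
\end{theorem}

\begin{proof}
Clearly (iv) implies (i) and (ii), and each of these implies (iii) by \eqref{approx}. Assume (iii), which then holds on all of $\R^d$. Let $A$ be a closed upper set. By \eqref{sweep}, the measures $H_A(x,\cdot)$ and $H'_A(x,\cdot)$ both give the function $p_C=p'_C$ the integral $p_C(x)$, for each closed upper set $C\subset A$. Corollary \ref{inject} gives $H_A=H'_A$. Likewise $H_B=H'_B$ for closed lower sets $B$.

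Now let $A$ be a nonempty closed upper set. The sets $B_n=\{\dist(\cdot,A)\geq1/n\}$ are closed lower sets which increase to the complement of $A$. By \eqref{sandwich} and \eqref{series},
\begin{align}\label{inversion}
\p_x[X_T\in A]=\lim_{n\to\infty}\sum_{k=0}^\infty(H_AH_{B_n})^kH_A(1-p_{B_n})(x).
\end{align}
The right side is the same for both processes. Since the closed upper orthants determine a probability measure, $U=U'$, and (iv) follows.

For $d=1$ we have $W_f(x)=\E_x[f(M_T)]$ if $f$ is nondecreasing and $W_f(x)=\E_x[f(I_T)]$ if $f$ is nonincreasing. This gives the last claim.
\end{proof}

Theorem \ref{main} shows that the single boundary data at one discount rate fix the value of every stopping problem, whatever its payoff, rate, horizon or number of boundaries. It also adds to the classical cases, because the competing process is unrestricted. For instance, if $M_T-x$ and $x-I_T$ are exponentially distributed with parameters independent of $x\in\R$, then the Hunt process must be a Brownian motion with drift. One marginal is not enough: every Brownian motion with drift $\mu$ and volatility $\sigma>0$ such that $\mu+\sigma^2/2=r$ has $M_T-x\sim\operatorname{Exp}(1)$.

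\subsection{The Continuity Theorem}

In this subsection $E$ is closed, $X$ is a conservative Feller process on $E$, and the $X^n$ are Hunt processes on Borel sets $E_n\subset E$. Feller means that the semigroup acts strongly continuously on $C_0(E)$. The path functional
\begin{align}\label{functional}
\omega\mapsto\int_0^\infty re^{-rt}\sup_{s\leq t}f(\omega_s)\,dt,\qquad f\in\mathcal M,
\end{align}
is bounded and continuous in the Skorokhod topology. Since $x\mapsto\p_x$ is weakly continuous \cite[Theorem 4.2.5]{EtKu}, each $W_f$ is continuous on $E$. Consider the condition
\begin{align}\label{conv}
\sup_{x\in E_n\cap K}|W^n_f(x)-W_f(x)|\to0\qquad\text{for all }f\in\mathcal M\text{ and all compact }K.
\end{align}

\begin{lemma}\label{kernels}
Assume \eqref{conv}. Let $\mu_n$ be finite measures on $E_n$ which converge weakly to $\mu$.\\
(A) For every $\varepsilon>0$ there is a compact $K$ such that
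$$\limsup_n\p^n_{\mu_n}[X^n_t\notin K\text{ for some }t\leq T]\leq\varepsilon.$$
(B) If $\phi\in\mathcal M$, then $\mu_nH^n_{\{\phi\geq c\}}\to\mu H_{\{\phi\geq c\}}$ weakly for all but countably many $c\in(0,1)$.
\end{lemma}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\begin{theorem}\label{continuity}
Let $X$ be a conservative Feller process on a closed set $E\subset\R^d$, and let $X^n$ be Hunt processes on Borel sets $E_n\subset E$. Then \eqref{conv} holds if and only if $\p^n_{x_n}\to\p_x$ weakly on the Skorokhod space whenever $x_n\in E_n$ and $x_n\to x$, where $n$ may run through any subsequence.
\end{theorem}

\begin{proof}
Weak convergence implies \eqref{conv} by the continuity of \eqref{functional} and of $W_f$. Conversely, assume \eqref{conv} and let $x_n\to x$.

We first show that $X^n_T$ converges in law. Fix $\phi\in\mathcal M$ and $0<a<a'<b'<b<1$. For levels $a_k\in(a,a')$ and $b_k\in(b',b)$, put $\beta_0=0$ and
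$$\alpha_k=\inf\{t\geq\beta_{k-1}:\phi(X_t)\geq b_k\},\qquad\beta_k=\inf\{t\geq\alpha_k:\phi(X_t)\leq a_k\}.$$
Apply Lemma \ref{kernels}(B) alternately to $\phi$ and to $1-\phi$, starting from $\mu_n=\delta_{x_n}$. It allows us to choose $b_1,a_1,b_2,\dots$ one after another so that the discounted law of the position at each of these times converges weakly. Taking differences of total masses gives
$$\p^n_{x_n}[\alpha_k\leq T<\beta_k]\to\p_x[\alpha_k\leq T<\beta_k]\qquad\text{for every }k.$$
The paths have left limits, so $\alpha_k\to\infty$. We have $\phi(X_t)>a$ on the intervals $[\alpha_k,\beta_k)$ and $\phi(X_t)<b$ outside them. Fatou's lemma therefore gives
$$\liminf_n\p^n_{x_n}[\phi(X^n_T)>a]\geq\sum_k\p_x[\alpha_k\leq T<\beta_k]\geq\p_x[\phi(X_T)\geq b].$$
Let $b\downarrow a$ and integrate over $a\in(0,1)$. This yields $\liminf_nU^n\phi(x_n)\geq U\phi(x)$. The same holds for $1-\phi$, so $U^n\phi(x_n)\to U\phi(x)$. The class $\mathcal M$ contains the continuous monotone approximations of indicators of orthants. Hence the distribution functions converge at continuity points, and $U^n(x_n,\cdot)\to U(x,\cdot)$ weakly. Since the subsequence was arbitrary, $U^n\pi-U\pi\to0$ uniformly on bounded parts of $E_n$, for every $\pi\in C_0(E)$.

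We now use \cite[Corollary 4.8.7]{EtKu}. Let $\mathcal A$ be the generator of $X$. By that result, $\p^n_{x_n}\to\p_x$ provided that, for each $u$ in the domain of $\mathcal A$ and each $t>0$, there are pairs $(u_n,v_n)$ in the full generator of $X^n$ and sets $G_n\subset E_n$ with $\sup_n\|u_n\|_\infty<\infty$ and
$$\p^n_{x_n}[X^n_s\in G_n\text{ for all }s\leq t]\to1,\qquad\sup_{G_n}\big(|u_n-u|+|v_n-\mathcal Au|\big)\to0.$$
Every such $u$ equals $U\pi$ for some $\pi\in C_0(E)$, and then $\mathcal Au=r(u-\pi)$. Take $u_n=U^n\pi$, $v_n=r(u_n-\pi)$ and $G_n=E_n\cap[-l_n,l_n]^d$. If $l_n\to\infty$ slowly enough, the second limit holds. The first follows from Lemma \ref{kernels}(A), because the probability of leaving a set by time $t$ is at most $e^{rt}$ times the probability of leaving it by time $T$.
\end{proof}

Theorem \ref{continuity} answers part (B) of Problem \ref{problem} for Feller limits. On the line it reduces a functional limit theorem to the convergence in law, locally uniformly in the initial state, of two real random variables taken separately. No additional tightness estimate is needed.

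\section{Illustrations and Extensions}

We first turn to two boundary rules and to perpetual options. We then describe a class of processes for which the maximum alone suffices. The last two subsections mark the limits of Theorem \ref{main}.

\subsection{Two Boundary Rules}

Let $d=1$ and $a<b$, and let $\tau$ be the first exit time from $(a,b)$. For L\'evy processes, two boundary values are written in \cite{MoSa,MoOl} as a sum of an expectation over $M_T$ and an expectation over $I_T$. Such a formula exists in general, and it gives a quantitative companion to Theorem \ref{main}.

\begin{proposition}\label{two}
Let $X$ be a Hunt process on $E\subset\R$, and let $g=U\pi$ with $U|\pi|<\infty$.\\
(A) There are functions $\hat f_+$, vanishing on $(-\infty,b)$, and $\hat f_-$, vanishing on $(a,\infty)$, such that for all $x$
$$\E_x\left[e^{-r\tau}g(X_\tau)\right]=\E_x\big[\hat f_+(M_T)\big]+\E_x\big[\hat f_-(I_T)\big].$$
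(B) Let $X'$ be another Hunt process on $E$, and put
$$\delta=\sup_{x,D}\big|\p_x[M_T\in D]-\p'_x[M_T\in D]\big|+\sup_{x,D}\big|\p_x[I_T\in D]-\p'_x[I_T\in D]\big|,$$
where $D$ runs through the Borel sets. If $0\leq\pi\leq1$, then for all $x$
$$\big|\E_x[e^{-r\tau}g(X_\tau)]-\E'_x[e^{-r\tau}g(X'_\tau)]\big|\leq2\delta.$$
In particular, $\big|\p_x[a<I_T,M_T<b]-\p'_x[a<I_T,M_T<b]\big|\leq2\delta$.
\end{proposition}

\begin{proof}
(A) Let $A=[b,\infty)$ and $B=(-\infty,a]$. The left side equals $\E_x[\pi(X_T);\tau\leq T]$, which by \eqref{sandwich} is
$$\E_x\big[\pi(X_T)L^{A,B}_T\big]+\E_x\big[\pi(X_T)L^{B,A}_T\big].$$
If $X_s=M_s$ and $A$ has been visited before $s$, then $X_s\in A$. Hence $\pi(X_t)L^{A,B}_t$ satisfies \eqref{forget} with $h(x)=x$, and Theorem \ref{represent} gives $\hat f_+$. It vanishes below $b$, because $L^{A,B}_T=0$ on $\{M_T<b\}$. The ranking $h(x)=-x$ gives $\hat f_-$.

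(B) Now $0\leq\hat f_\pm\leq1$. Put $u=H_{A\cup B}g$ and $v(x)=\E'_x[\hat f_+(M_T)+\hat f_-(I_T)]$. By (A), $|u-v|\leq\delta$. By Lemma \ref{record}, on $\{M_T\geq b\}$ we have a.s.\ $\tau\leq\tau_A\leq T$, so that $M_T$ is the supremum over $[\tau,T]$. The same applies to the infimum, and hence $H'_{A\cup B}v=v$. Since $u=g$ on $A\cup B$,
$$H'_{A\cup B}g-u=H'_{A\cup B}(u-v)+(v-u),$$
and each term is at most $\delta$ in absolute value. For the last claim take $\pi=1$.
\end{proof}

Thus the joint distribution function of the extremes depends on their marginals in a Lipschitz manner. The constant depends neither on the processes nor on $r$, $a$ or $b$. As before, the functions $\hat f_\pm$ are not claimed to be monotone.

\subsection{Perpetual Calls and Puts}

Let $E$ be an open interval. Call a Hunt process on $E$ \emph{admissible} if, for every $x$, we have $\E_x[\sup_te^{-rt}|X_t|]<\infty$ and $e^{-rt}X_t\to0$ a.s. The perpetual call and put prices with strike $k\in\R$ are
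$$\mathsf C(x,k)=\sup_\tau\E_x\left[e^{-r\tau}(X_\tau-k)\right],\qquad\mathsf P(x,k)=\sup_\tau\E_x\left[e^{-r\tau}(k-X_\tau)\right].$$
The exercise regions are $\{x:\mathsf C(x,k)=x-k\}$ and $\{x:\mathsf P(x,k)=k-x\}$.

\begin{corollary}\label{options}
Suppose that, for every $y\in E$, the set $E\cap[y,\infty)$ is the exercise region of some call and $E\cap(-\infty,y]$ is the exercise region of some put. Then at most one admissible Hunt process, up to equality in law, has the price functions $\mathsf C$ and $\mathsf P$ on $E\times\R$.
\end{corollary}

\begin{proof}
For an admissible process, the entrance time of the exercise region is optimal \cite[Section 3.3]{Shiryaev}. Let $k(y)$ be a call strike whose region is $E\cap[y,\infty)$. Using the same rule at the other strikes shows that $-\p_x[M_T\geq y]$ is a subgradient of the convex function $\mathsf C(x,\cdot)$ at $k(y)$. The map $y\mapsto k(y)$ is injective, so
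$$\p_x[M_T\geq y]=-\partial_k\mathsf C(x,k(y))$$
for all but countably many $y$. Hence $\mathsf C$ determines the law of $M_T$. Likewise $\mathsf P$ determines the law of $I_T$, and Theorem \ref{main} applies.
\end{proof}

The hypothesis can be read off the prices. It holds for a geometric L\'evy model with $\E_1[X_1]<e^r$, where the thresholds are proportional to the strike \cite{Mordecki}. No other admissible model can therefore reproduce those prices. Unlike \cite{EkHo}, we use prices at every initial state; in return we make no assumption on the jumps.

\subsection{Reversible Processes}

\begin{proposition}\label{reversible}
Let $h$ be a ranking. Within the class of stationary and reversible Hunt processes, the joint law of $X_0$ and $M^h_T$ determines the law of the stationary process.
\end{proposition}

\begin{proof}
Let $m$ be the law of $X_0$. Applying \eqref{closure} to the sets $\{h\geq q\}$, $q\in\mathbb Q$, shows that $M^h_T$ is a.s.\ the maximum of $h$ on the closed range. Time reversal preserves the closed range, so $(X_0,M^h_T)$ and $(X_T,M^h_T)$ have the same law under $\p_m$. For bounded $\pi$, the function $\hat f$ in \eqref{rep} thus satisfies $\hat f(M^h_T)=\E_m[\pi(X_0)|M^h_T]$. For bounded $\chi$ we obtain
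$$\E_m[\chi(X_0)\,U\pi(X_0)]=\E_m\Big[\chi(X_0)\,\E_m\big[\pi(X_0)\,\big|\,M^h_T\big]\Big].$$
This determines $U$ on $L^2(m)$. It therefore determines the semigroup on $L^2(m)$ and the law $\p_m$.
\end{proof}

\subsection{Predictable Jumps}

\begin{proposition}\label{predictable}
For each $r>0$ there are two conservative strong Markov processes on $\R$, with right-continuous paths having left limits, which differ in law although $M_T$ and $I_T$ have the same laws from every initial state.
\end{proposition}

\begin{proof}
Let $w$ run through the finite words of positive integers. Choose distinct points $z_w\in(0,1]$ such that $z_{wn}\uparrow z_w$ as $n\to\infty$. The process jumps from $z_{wn}$ to $z_{w(n+1)}$ at rate $2^{n+1}r$. When these jumps accumulate, its left limit is $z_w$, and it is placed at $0$. All other points are absorbing.

Let $S(x,\cdot)$ be the law of $M_T$ under $\p_x$. Then
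$$S(z_{w1},\cdot)=(1-\varepsilon)\delta_{z_w}+\sum_{n\geq1}\varepsilon_n\delta_{z_{wn}},$$
where $\varepsilon_n$ is the probability that $T$ falls in the $n$th holding interval and $\varepsilon=\sum_n\varepsilon_n<\sum_n2^{-n-1}=1/2$. Define $c_\emptyset=1/(1-\varepsilon)$ and $c_{wn}=-c_w\varepsilon_n/(1-\varepsilon)$. Since $\varepsilon/(1-\varepsilon)<1$, we have $\sum_w|c_w|<\infty$. The nonzero signed measure
$$\nu=\sum_wc_w\delta_{z_{w1}}-\delta_{z_\emptyset}$$
satisfies $\nu S=0$, and in particular it has total mass zero. Now let the state $-1$ be left at rate one, with the normalized $\nu^+$ as jump distribution in one process and the normalized $\nu^-$ in the other. Started at $-1$, both processes have $I_T=-1$ and the same law of $M_T$. Started elsewhere, they coincide.
\end{proof}

So quasi-left-continuity cannot be dropped from Theorem \ref{main}.

\subsection{Linear Boundaries in Higher Dimensions}

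Within the class of L\'evy processes in $\R^d$, the laws of $\sup_{t\leq T}\langle v,X_t\rangle$, $v\in\R^d$, determine the process, by the Wiener--Hopf factorization and the Cram\'er--Wold theorem. We now show that for Hunt processes the upper and lower sets in Theorem \ref{main} cannot be replaced by half-spaces, even if all directions are allowed.

Use polar coordinates $(\rho,\vartheta)$ in the plane and put $\Pi_{\gamma,y}=\{\rho\cos(\vartheta-\gamma)\geq y\}$. We say that a finite signed measure $\lambda$ has \emph{profile} $w$ if $\lambda(\Pi_{\gamma,y})=w(y)\cos3\gamma$ for all $\gamma$ and all $y>0$. The next lemma rests on two classical ingredients: a null function of the exterior Radon transform (see \cite{BoLi}) and Cormack's inversion formula \cite{Cormack}.

\begin{lemma}\label{radon}
For $s>0$, let $\nu_s$ have the density $-\frac32\rho^{-3}\cos(3\vartheta)\one_{\{\rho>s\}}$.\\
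(A) With $\kappa(t)=(1-4t^2)(1-t^2)_+^{1/2}$, the profile of $\nu_s$ is
$$w_s(y)=\int_s^\infty\rho^{-2}\kappa(y/\rho)\,d\rho=s^{-1}(1-y^2/s^2)_+^{3/2}.$$
(B) Let $w$ be absolutely continuous on $[0,\infty)$, with a derivative of bounded variation. Assume that $w=0$ on $[1,\infty)$ and that $\int_0^1w=\int_0^1w_1=3\pi/16$. Then $w$ is the profile of an absolutely continuous finite signed measure of total mass zero which agrees with $\nu_1$ on $\{\rho>1\}$.
\end{lemma}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

\begin{theorem}\label{halfspace}
For every $d\geq2$ and $r>0$ there are two Hunt processes on $\R^d$ which differ in law and satisfy $p_\Pi=p'_\Pi$ on $\R^d$ for every closed half-space $\Pi$.
\end{theorem}

\begin{proof}
It suffices to treat $d=2$, since the points outside a plane can be made absorbing.

\emph{Choice of two annuli.} The function $s\mapsto w_s(1)$ increases from zero on $[1,2]$ and decreases to zero on $[2,\infty)$. So for $s\in(1,2)$ there is an $R>2$ with $w_R(1)=w_s(1)$, and $1/R=O((s-1)^{3/2})$ as $s\downarrow1$. The restrictions of $\nu_1$ to $D_1=\{1<\rho\leq s\}$ and $D_2=\{s<\rho\leq R\}$ have total mass zero and the profiles
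$$u_1=w_1-w_s,\qquad u_2=w_s-w_R.$$
The function $u_2$ vanishes at $y_2=1$. By the sign of $\kappa$, the function $u_1$ has a zero $y_1\in[1/2,s/2]$. We have
\begin{align}\label{gain}
\int_0^{y_1}u_1+\int_0^{y_2}u_2-\int_0^1w_1=-\int_{y_1}^1u_1-\int_0^1w_R.
\end{align}
As $s\downarrow1$, the first term on the right is asymptotic to $(s-1)\int_{1/2}^1|\kappa|$, while $\int_0^1w_R\leq1/R$. Fix $s$ so close to $1$ that \eqref{gain} is positive.

\emph{The dynamics.} On the circles of radii $y_1$ and $y_2$, the process rotates with constant angular speed $\omega$. At a point of $D_j$ it waits for an exponential time of rate $q$ and then jumps to a uniform point of the circle of radius $y_j$. For the moment all other points are absorbing. From a uniform point of the $j$th circle, the probability of entering $\Pi_{\gamma,y}$ by time $T$ is
$$b_j(y)=\frac\eta\pi+\frac1{2\pi}\int_0^{2\pi-2\eta}e^{-rt/\omega}dt,\qquad\eta=\arccos(y/y_j),$$
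for $0\leq y\leq y_j$, and $b_j(y)=0$ for $y>y_j$. As $\omega\to\infty$, $b_j\to1$ uniformly on $[0,y_j]$. Since \eqref{gain} is positive, we can choose $\omega$, and then $c=q/(q+r)\in(0,1)$, so that
$$w=c\,(b_1u_1+b_2u_2)$$
has integral $3\pi/16$.

On $[0,y_j]$ the function $u_j$ is smooth, and it vanishes at $y_j$. Hence $b_ju_j$ is $\eta^2$ times a smooth function of $\eta\in[0,\pi/2]$, and its derivative in $y=y_j\cos\eta$ is again a smooth function of $\eta$. So $w$ satisfies the hypotheses of Lemma \ref{radon}(B). Let $\lambda\neq0$ be the resulting measure.

\emph{Cancellation.} Let $\Pi=\Pi_{\gamma,y}$ with $y>0$. Outside the two circles, which $\lambda$ does not charge,
$$p_\Pi=\one_\Pi+c\sum_{j=1}^2b_j(y)\one_{D_j}(1-\one_\Pi).$$
Since $\lambda=\nu_1$ on $D_1\cup D_2$, it follows that
$$\lambda(p_\Pi)=\Big(w(y)-c\sum_{j=1}^2b_j(y)u_j(y)\Big)\cos3\gamma=0.$$

Finally, let the origin be left at rate one, with the normalized $\lambda^+$ as jump distribution for $X$ and the normalized $\lambda^-$ for $X'$. Both processes move continuously apart from at most two jumps, each ending an exponential holding time, so both are Hunt processes. They differ when started at the origin and coincide when started elsewhere. If $0\in\Pi$, then $p_\Pi(0)=p'_\Pi(0)=1$. Every other closed half-plane is a $\Pi_{\gamma,y}$ with $y>0$, and then $p_\Pi(0)=p'_\Pi(0)$ because $\lambda(p_\Pi)=0$.
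\end{proof}

\section{Conclusions}

We showed that the expected suprema of monotone functions, at one discount rate and for all initial states, determine a conservative Hunt process and characterize convergence to a Feller limit. The reconstruction has two steps: the existence of representing functions identifies the overshoots, and the series \eqref{inversion} then gives the resolvent. In dimension two and higher, linear boundaries do not carry the same information.

Three questions are left open. The first is to describe which pairs of marginal laws arise from a Hunt process. The second is whether half-spaces suffice for elliptic diffusions, since our counterexample uses jumps. The third is what remains true when the exponential time is replaced by a fixed one.

\appendix

\section{Proof of Lemma \ref{record}}\label{appA}
\begin{proof}
Work on $\{\sigma<\infty\}$. Right-continuity gives $M^h_\sigma\in K$. If $\sigma=0$ or $M^h_{\sigma-}<M^h_\sigma$, then $M^h_\sigma=h(X_\sigma)$. In the remaining case $\sigma$ belongs to the random set
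$$\Lambda=\{t:0<t\leq\sigma,\ M^h_{t-}\in K\}.$$
This set is predictable. Each of its points other than $\sigma$ is a jump time of $M^h$, so it is thin. A predictable thin set is, up to an evanescent set, a countable union of graphs of predictable times \cite[Lemma I.2.23]{JaSh}. By quasi-left-continuity, $X$ is a.s.\ continuous at every point of $\Lambda$.

In this case we also have $M^h_t<M^h_\sigma=M^h_{\sigma-}$ for all $t<\sigma$. Hence there are times $t_n\uparrow\sigma$ with $h(X_{t_n})\to M^h_\sigma$. Since $X_{t_n}\to X_\sigma$, upper semicontinuity gives $h(X_\sigma)\geq M^h_\sigma$. The last claim is the case $K=[y,\infty)$.
\end{proof}

\section{Proof of Lemma \ref{alternate}}\label{appB}
\begin{proof}
The inequalities in \eqref{sandwich} follow from the definition. Put $\beta_0=0$ and
$$\alpha_k=\inf\{t\geq\beta_{k-1}:X_t\in A\},\qquad\beta_k=\inf\{t\geq\alpha_k:X_t\in B\}.$$
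These times tend to infinity, since at a finite accumulation point the left limit of $X$ would lie in $A\cap B$. Every visit to $A$ falls in one of the intervals $[\alpha_k,\beta_k)$, and $X_{\beta_k}\in B$ when $1\leq k$ and $\beta_k<\infty$. Hence $L^{A,B}_t=1$ exactly when $t\in\bigcup_k[\alpha_k,\beta_k)$. The strong Markov property gives
$$\p_x[\alpha_{k+1}\leq T<\beta_{k+1}]=(H_AH_B)^kH_A(1-p_B)(x),$$
and \eqref{series} follows.

The indicators $L^{A,B}_t$ and $L^{B,A}_t$ cannot both equal one, and both vanish for $t<\tau_{A\cup B}$. If $t\geq\tau_A$ and $L^{A,B}_t=0$, then $t\in[\beta_k,\alpha_{k+1})$ for some $k\geq1$, so $L^{B,A}_t=1$. The case $t\geq\tau_B$ is symmetric.
\end{proof}

\section{Proof of Lemma \ref{kernels}}\label{appC}
\begin{proof}
By tightness, \eqref{conv} and the continuity of $W_f$, every weakly convergent sequence $\lambda_n\to\lambda$ of finite measures on $E_n$ satisfies
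\begin{align}\label{integrated}
\lambda_n(W^n_f)\to\lambda(W_f),\qquad f\in\mathcal M.
\end{align}

(A) Apply \eqref{integrated} to $\mu_n$ and the $2d$ functions $f(x)=\min\{(\pm x_i-l)^+,1\}$. Outside $[-l-1,l+1]^d$ at least one of them equals one, and $\mu(W_f)\to0$ as $l\to\infty$.

(B) We may assume that $\phi$ is nondecreasing. Put $A_c=\{\phi\geq c\}$ and $\nu_n=\mu_nH^n_{A_c}$. Apply \eqref{integrated} to $\chi\circ\phi$ for continuous nondecreasing $\chi:[0,1]\to[0,1]$. This shows that the law of $M^\phi_T$ under $\p^n_{\mu_n}$ converges weakly to its law under $\p_\mu$. Let $c$ not be an atom of the limit. Then
\begin{align}\label{mass}
\nu_n(1)\to\mu(p_{A_c})=\lim_{c'\downarrow c}\mu(p_{A_{c'}}).
\end{align}
By (A), the sequence $(\nu_n)$ is tight. Let $\nu$ be a subsequential limit. We must show that $\nu=\mu H_{A_c}$.

If $f\in\mathcal M$ vanishes outside $A_c$, the strong Markov property gives $\nu_n(W^n_f)=\mu_n(W^n_f)$. By \eqref{integrated}, $\nu(W_f)=\mu(W_f)$. Let $c'>c$ and let $C\subset A_{c'}$ be a nonempty closed upper set. The functions
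$$f_j=\min\Big\{(1-j\dist(\cdot,C))^+,\ \frac{(\phi-c)^+}{c'-c}\Big\}$$
belong to $\mathcal M$, vanish outside $A_c$ and decrease to $\one_C$. By \eqref{approx}, $\nu(p_C)=\mu(p_C)$. Now \eqref{sweep} and Corollary \ref{inject} give
\begin{align}\label{equal}
\nu H_{A_{c'}}=\mu H_{A_{c'}}\qquad\text{for all }c'>c.
\end{align}
By \eqref{mass}, the common total mass in \eqref{equal} tends to $\nu(1)=\mu(p_{A_c})$ as $c'\downarrow c$. Hence $\tau_{A_{c'}}\downarrow0$ a.s.\ under $\p_\nu$, and $\tau_{A_{c'}}\downarrow\tau_{A_c}$ a.s.\ under $\p_\mu$. By right-continuity of the paths, letting $c'\downarrow c$ in \eqref{equal} yields $\nu=\mu H_{A_c}$.
\end{proof}

\section{Proof of Lemma \ref{radon}}\label{appD}
\begin{proof}
(A) The circle of radius $\rho>y$ meets $\Pi_{\gamma,y}$ in the arc $|\vartheta-\gamma|\leq\eta$, where $\eta=\arccos(y/\rho)$. The integral of $\cos3\vartheta$ over these angles is $\frac23\sin3\eta\cos3\gamma$, and $\sin3\eta=-\kappa(y/\rho)$. This gives the first formula. The second follows because $\kappa$ is the derivative of $t(1-t^2)_+^{3/2}$.

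(B) Let $Q(t)=4t^3-3t$, so that $Q(\cos\eta)=\cos3\eta$. Put
$$F(\rho)=\frac{Q(1/\rho)}{\pi\sqrt{1-\rho^2}}\one_{\{\rho<1\}}-\frac4{\pi\rho^3}.$$
Since $F(\rho)=O(1/\rho)$ at zero, the density $F(\rho)\cos3\vartheta$ defines a finite signed measure $\lambda_1$ of total mass zero. By (A) with $s\leq y$, the second term of $F$ contributes nothing to the profile. For $0<y<1$, the first term has, along the boundary line of $\Pi_{\gamma,y}$, the integral $J\cos3\gamma$, where
$$J=\frac2\pi\int_y^1\frac{Q(1/\rho)\,Q(y/\rho)\,\rho\,d\rho}{\sqrt{(1-\rho^2)(\rho^2-y^2)}}.$$
With $v=\rho^2$, the number $J$ is the mean of $16y^3v^{-3}-12(y+y^3)v^{-2}+9yv^{-1}$ under the arcsine law on $[y^2,1]$. The means of $v^{-1}$, $v^{-2}$ and $v^{-3}$ are
$$\frac1y,\qquad\frac{1+y^2}{2y^3},\qquad\frac{3+2y^2+3y^4}{8y^5},$$
so $J=1$. Integrating over parallel lines shows that $\lambda_1$ has profile $(1-y)^+$.

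For $0<t\leq1$, let $\lambda_t$ be $t$ times the image of $\lambda_1$ under $z\mapsto tz$. It has profile $(t-y)^+$, its total variation is at most that of $\lambda_1$, and it agrees with $\frac{8t^2}{3\pi}\nu_1$ on $\{\rho>1\}$. By assumption $w''$ is a finite signed measure on $(0,1]$, and $w(y)=\int(t-y)^+\,w''(dt)$. Hence $\lambda=\int\lambda_t\,w''(dt)$ is finite and absolutely continuous, with total mass zero and profile $w$. On $\{\rho>1\}$ it equals $\nu_1$ multiplied by
$$\frac{16}{3\pi}\int\frac{t^2}2\,w''(dt)=\frac{16}{3\pi}\int_0^1w(y)\,dy=1,$$
as required.
\end{proof}

\end{document}
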